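# On Equations for the Closures of Generalized Clifford and Lipschitz Groups: An Exponential Lower Bound and a Dichotomy Modulo 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filimoshina and Shirokov proved that eight generalized Clifford and Lipschitz groups are defined by quadratic equations inside the group of units of a degenerate Clifford algebra. We determine how far a description of this kind extends to the closures of these groups in the algebra itself. For the complex algebra $\mathcal G_{p,0,r}$ with $p\ge10$, we find a threshold $\rho(p)\in\{1,2,3\}$ that depends only on $p$ modulo $8$. If $r\ge\rho(p)$, then any system of equations for any of the eight closures has degree at least $2^{(p-11)/2}$. If $r<\rho(p)$, then degree $8$ suffices for the generalized Lipschitz group, and degree $2$ suffices for its subgroup of even and odd elements. When $8\mid p$ and $r=1$, the least possible degree for these two groups is exactly $2^{p/2}$.

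**Keywords:** degenerate Clifford algebra, generalized Lipschitz group, norm function, algebraic monoid, commuting variety.

## 1. Introduction

This paper deals with the complex geometric (Clifford) algebras $\mathcal G=\mathcal G_{p,0,r}$, in which $p$ generators square to $1$ and $r$ generators square to $0$. The grade involution and the reversion split $\mathcal G$ into four subspaces $\mathcal G^{\overline k}$, $k=0,1,2,3$. Their stabilizers under $U\mapsto TUT^{-1}$ and $U\mapsto\widehat TUT^{-1}$ are denoted by $\Gamma^{\overline k}$ and $\check\Gamma^{\overline k}$. Among these eight groups is the generalized Lipschitz group $\check\Gamma^{\overline1}$, on which the equivariant neural networks of [5] are based.

Filimoshina and Shirokov [1] proved that an invertible element $T$ belongs to such a group exactly when the norms $\widetilde TT$ and $\widehat{\widetilde T}T$ lie in a prescribed subspace. A footnote to their conclusions, credited to a reviewer, observes that these conditions are quadratic and suggests using them to study the groups as algebraic groups.

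We ask whether a description of low degree survives when invertibility is no longer assumed. For $H\subseteq\mathcal G$, let $\operatorname{cl}H$ be its Zariski closure in $\mathcal G$. For the groups above, this is the monoid of all limits of group elements. Define
$$
\delta(H):=\min\{d:\ \operatorname{cl}H\text{ is the common zero set of polynomials of degree}\le d\}.
$$
The ideal of polynomial identities satisfied by the coordinates of the elements of $H$ cannot be generated in degrees below $\delta(H)$.

The answer is governed by the following function.

| $p \bmod 8$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 0 |
|---|---|---|---|---|---|---|---|---|
| $\rho(p)$ | 3 | 3 | 2 | 1 | 2 | 1 | 1 | 1 |

Let $\mathrm Q^\pm$ be the subgroup of even and odd elements of $\check\Gamma^{\overline1}$. For $p\ge5$, it is itself one of the eight groups. We prove three theorems, which to our knowledge are new for $r\ge1$.

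- **Theorem 5.3.** If $p\ge10$ and $r\ge\rho(p)$, then all eight groups have $\delta\ge2^{(p-11)/2}$.
- **Theorem 6.4.** If $p\ge5$ and $r<\rho(p)$, then $\delta(\mathrm Q^\pm)\le2$ and $\delta(\check\Gamma^{\overline1})\le8$.
- **Theorem 7.1.** If $p$ is a positive multiple of $8$ and $r=1$, then $\delta(\mathrm Q^\pm)=\delta(\check\Gamma^{\overline1})=2^{p/2}$.

Thus a single degenerate generator can raise the degree from $2$ to $2^{p/2}$. Neither the range of signatures in Theorem 5.3 nor the order $2^{p/2}$ of its bound can be improved in general.

The paper proceeds as follows. Sections 2 and 3 fix the notation for the algebras and the groups, and Section 4 discusses earlier work. Section 5 proves the lower bound by constructing a conic that meets the closure in exponentially many points without lying in it. Section 6 proves the upper bounds. Section 7 treats the example $\mathcal G_{8k,0,1}$, and Section 8 concludes.

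## 2. Geometric Algebras and Matrix Algebras over Them

The algebra $\mathcal G=\mathcal G_{p,0,r}$, $p\ge1$, has $n=p+r$ anticommuting generators $e_1,\dots,e_p,\theta_1,\dots,\theta_r$, with $e_a^2=1$ and $\theta_a^2=0$. We write $\Lambda$ for the Grassmann subalgebra generated by the $\theta_a$, and put
$$\omega:=e_1\cdots e_p,\qquad \Omega:=\omega\,\theta_1\cdots\theta_r .$$

The grade involution $\widehat U$ defines the even and odd subspaces $\mathcal G^{(0)}$ and $\mathcal G^{(1)}$. Each $\theta_a$ commutes with even elements and anticommutes with odd ones. The subspace $\mathcal G^{\overline k}$ is the sum of the grades congruent to $k$ modulo $4$. The reversion $\widetilde U$ acts as $+1$ on $\mathcal G^{\overline0},\mathcal G^{\overline1}$ and as $-1$ on $\mathcal G^{\overline2},\mathcal G^{\overline3}$.

We also use the algebras $\mathcal A=\operatorname{Mat}(k,\mathcal G_{s,0,r})$, $s\geq1$. Here the grade involution acts entrywise, and the reversion acts entrywise and transposes. These operations define the subspaces $\mathcal A^{(j)}$ and $\mathcal A^{\overline j}$. An element of $\mathcal G_{s,0,r}$ is identified with the corresponding scalar matrix. The next lemma is a form of the classical periodicity.

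**Lemma 2.1.** *For $s\ge1$, there is an isomorphism $\mathcal G_{s+8k,0,r}\cong\operatorname{Mat}(16^k,\mathcal G_{s,0,r})$ that respects both involutions and each $\theta_a$, and sends $\Omega$ to $\pm\Omega$.*

*Proof.* Let $\mathcal M$ be the even part of the algebra generated by $e_1,e_{s+1},\dots,e_{s+8k}$. The even Clifford algebra of a non-degenerate complex space of dimension $8k+1$ is $\operatorname{Mat}(16^k,\mathbb C)$, and its reversion is an orthogonal involution [10, Proposition 8.4]. In a suitable basis, the reversion is therefore transposition.

The elements $e_1e_{s+1}\cdots e_{s+8k},\,e_2,\dots,e_s,\theta_1,\dots,\theta_r$ are odd, are fixed by the reversion, and commute with $\mathcal M$. They satisfy the relations of $\mathcal G_{s,0,r}$, and together with $\mathcal M$ they generate the whole algebra. The dimensions agree. ∎

The *spectrum* of an element is the set of eigenvalues of left multiplication by it. It is unchanged when the $\theta_a$ are set to zero, and $xy$ and $yx$ have the same spectrum. The square root of an invertible element is always taken to be a polynomial in that element.

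We call an even element $T$ *normalized* if $\widetilde TT=1$, and *null* if $\widetilde TT=T\widetilde T=0$.

**Lemma 2.2.** *Let $f,f'\in\mathcal A^{\overline0}$ be idempotents that are conjugate by an even unit. Then $uf=f'u$ for some normalized $u$. If idempotents $f'\in\mathcal A^{\overline0}$ tend to $f$, then such elements $u$ eventually exist and can be chosen to tend to $1$.*

*Proof.* If $wf=f'w$, then $f\widetilde w=\widetilde wf'$, so $\widetilde ww$ commutes with $f$. Take $u=w(\widetilde ww)^{-1/2}$. For the last statement, use $w=f'f+(1-f')(1-f)$ and the principal square root. ∎

## 3. Preliminaries on the Groups and the Norm Functions

Put $\psi(T):=\widetilde TT$ and $\chi(T):=\widehat{\widetilde T}T$. For a subalgebra $Z$, let
$$\mathrm Q(Z):=\{T\text{ invertible}:\ \psi(T)\in Z,\ \chi(T)\in Z\}.$$
For $p\ge5$, the two main theorems of [1], together with the centralizers listed there, give the following equalities.

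| Group | $n$ even | $n$ odd |
|---|---|---|
| $\Gamma^{\overline1}=\Gamma^{\overline3}$ | $\mathrm Q(\Lambda^{(0)})$ | $\mathrm Q(\Lambda^{(0)}\oplus\mathbb C\Omega)$ |
| $\check\Gamma^{\overline0}=\check\Gamma^{\overline2}$ | $\mathrm Q(\Lambda^{(0)}\oplus\mathbb C\Omega)$ | $\mathrm Q(\Lambda^{(0)})$ |
| $\check\Gamma^{\overline1}=\check\Gamma^{\overline3}$ | $\mathrm Q(\Lambda)$ | $\mathrm Q(\Lambda)$ |
| $\Gamma^{\overline0}=\Gamma^{\overline2}$ | $\mathrm Q(\Lambda\oplus\mathbb C\Omega)$ | $\mathrm Q(\Lambda\oplus\mathbb C\Omega)$ |

We denote by $\mathrm Q^+$ and $\mathrm Q^\Omega$ the subgroups of even elements of $\mathrm Q(\Lambda)$ and $\mathrm Q(\Lambda\oplus\mathbb C\Omega)$, respectively. The same definitions apply in the matrix algebras $\mathcal A$. All these groups are constructible, so their Zariski and Euclidean closures coincide.

For even $T$, we have $\chi(T)=\psi(T)\in\mathcal A^{\overline0}$. Hence, if $r\le3$, the norm is a nonzero scalar on $\mathrm Q^+$ and lies in $\mathbb C\oplus\mathbb C\Omega$ on $\mathrm Q^\Omega$. Differentiating the latter condition gives
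$$\dim \mathrm Q^\Omega\le\dim\mathcal A^{\overline2}+2\qquad(r\le3).\tag{3.1}$$

The following factorization is close to those of [1, 3].

**Lemma 3.1.** *Let $Z$ be $\Lambda^{(0)}$, $\Lambda$, or, if $r\ge1$, $\Lambda\oplus\mathbb C\Omega$. Then $\mathrm Q(Z)$ consists of the elements $U(1+\eta)$ and $e_1U(1+\eta)$, where $U\in\mathrm Q(Z)$ is even and $\eta\in Z$ is odd.*

*Proof.* The algebra $Z$ is local and stable under both involutions, so the listed elements lie in $\mathrm Q(Z)$.

Conversely, let $T\in\mathrm Q(Z)$. The element $W:=T^{-1}\widehat T=\psi(T)^{-1}\widehat{\chi(T)}$ lies in $Z$ and satisfies $W\widehat W=1$. Its scalar part is thus $\pm1$. Replacing $T$ by $e_1T$ if necessary, we make it $1$. Then $U:=\frac12(T+\widehat T)=\frac12T(1+W)$ is an even element of $\mathrm Q(Z)$. The element $\eta:=U^{-1}(T-U)=(1+W)^{-1}(1-W)$ is odd and lies in $Z$. ∎

In particular, $\mathrm Q^\pm=\mathrm Q^+\cup e_1\mathrm Q^+=\mathrm Q(\Lambda^{(0)})$.

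## 4. Related Works

The groups were introduced for non-degenerate algebras in [6, 2]. The degenerate case and neighbouring families are treated in [3, 4, 5, 1]. Those works describe invertible elements and Lie algebras. We know of no earlier bound on $\delta$ for these groups in degenerate algebras of large dimension.

The closest earlier results give equations of degree two. The ordinary Lipschitz monoid, studied by Helmstetter [8], is defined by quadratic equations even for a degenerate form. The closures of the orthogonal and symplectic similitude groups are also defined by quadratic equations; see Doty [7]. The case $r=0$ of Lemma 6.2 is essentially this last fact.

It is familiar from jet schemes [11] that equations over a ring with nilpotents can acquire extra components. This alone gives no degree bound, because further equations of low degree might remove those components. Bounding degrees by multisecant curves is a classical use of Bézout's theorem. Lemma 2.2 and the spectral projections of Section 5 are standard tools of perturbation theory [9].

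For $r=2$, we need the irreducibility of two commuting varieties, namely those of the symmetric pairs $(\mathfrak{so}_{2k},\mathfrak{so}_k\oplus\mathfrak{so}_k)$ and $(\mathfrak{gl}_{2k},\mathfrak{gl}_k\oplus\mathfrak{gl}_k)$.

**Lemma 4.1** (Panyushev and Yakimova [12, Sections 2 and 3]). *The variety of commuting pairs of matrices is irreducible in each of the spaces*
$$\left\{\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix}\right\},\qquad\left\{\begin{pmatrix}0&B\\C&0\end{pmatrix}\right\},\qquad B,C\in\operatorname{Mat}(k,\mathbb C).$$

## 5. The Closures in the Case $r\ge\rho(p)$

Every even element has a unique expression $T=T'+\theta_1X$, where $T'$ is even, $X$ is odd, and neither involves $\theta_1$. We call $X$ the *$\theta_1$-coefficient* of $T$.

**Lemma 5.1.** *Let $\mathcal A=\operatorname{Mat}(k,\mathcal G_{s,0,r})$ with $1\le r\le3$, and let $T=T'+\theta_1X\in\mathrm Q^\Omega$. Then $\psi(T')=c\in\mathbb C^\times$ and*
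$$T\,(\widetilde XX)=(X\widetilde X)\,T.\tag{5.1}$$
*If $4\nmid s+r$, then $\widetilde XX=cY^2$ for some $Y\in\mathcal A^{\overline1}$ that does not involve $\theta_1$.*

*Proof.* Let $\Omega'$ be the product of the generators other than $\theta_1$. We have
$$\psi(T)=\psi(T')+\theta_1(\widetilde{T'}X-\widetilde XT')=c+b\,\theta_1\Omega',$$
where $c\ne0$, and $b=0$ unless $4\mid s+r$. For $Y:=T'^{-1}X$, this gives $c(Y-\widetilde Y)=b\Omega'$.

If $b\neq0$, then $\Omega'$ has an odd number of factors and commutes with every element not involving $\theta_1$. So in all cases $Y$ commutes with $\widetilde Y$. Hence
$$\widetilde XX=c\widetilde YY,\qquad X\widetilde X=T'(c\widetilde YY)T'^{-1}.$$
Thus $T'$ satisfies (5.1), and $\theta_1X$ satisfies it trivially. Finally, $b=0$ implies $\widetilde Y=Y$. ∎

### 5.1. Null Subspaces Not Contained in the Closure

Put $\mathcal R_s:=\mathcal G_{s,0,\rho(s)}$ for $2\le s\le8$, and $\mathcal R_1:=\operatorname{Mat}(32,\mathcal G_{1,0,3})$.

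**Lemma 5.2.** *Each $\mathcal R_s$ has a linear subspace $L$ of null elements that is stable under the reversion, contains $\theta_1e_1$, and is not contained in $\operatorname{cl}\mathrm Q^\Omega$.*

*Proof.* For $s\ge2$, let $L$ consist of all even elements $\theta_1X$. Only the last property needs proof.

*The cases $s=2,3,4$.* There are four generators other than $\theta_1$, so the element $Y$ of Lemma 5.1 is a vector. Therefore $\widetilde XX$ is a scalar throughout $\operatorname{cl}\mathrm Q^\Omega$. But $X=e_1(1+\Omega')$ gives $\widetilde XX=(1+\Omega')^2$, which is not a scalar.

*The cases $s=5,6,7,8$.* The numbers of generators are $7,7,8,9$. Hence $\dim L=32,32,64,128$, whereas $\dim\mathcal R_s^{\overline2}=28,28,56,120$. Apply (3.1).

*The case $s=1$.* The elements $t_a:=\theta_ae_1$ anticommute and square to zero. Put
$$t_1^*:=t_2t_3,\qquad t_2^*:=t_3t_1,\qquad t_3^*:=t_1t_2,\qquad\tau:=t_1t_2t_3.$$
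The elements $1,t_a,t_a^*,\tau$ form a basis of $\mathcal R_1^{(0)}$ over $\operatorname{Mat}(32,\mathbb C)$. The reversion fixes $1,\tau$ and negates $t_a,t_a^*$. The symmetric and skew-symmetric matrices of size $32$ have dimensions $528$ and $496$. By (3.1),
$$\dim\mathrm Q^\Omega\le2\cdot496+6\cdot528+2=4162.\tag{5.2}$$

Let $\mathcal Y$ be the variety of tuples of symmetric matrices $Y_1,Y_2,Y_3$ and skew-symmetric matrices $\Delta_1,\Delta_2,\Delta_3$ such that
$$Y_aY_b=0\quad\text{for all }a,b,\qquad\sum_a[Y_a,\Delta_a]=0 .$$
To estimate its dimension, choose a maximal isotropic subspace $F\subset\mathbb C^{32}$, which gives $120$ parameters. Next choose symmetric $Y_a$ with image in $F$, which gives $3\cdot136$ parameters. We take $Y_1$ of rank $16$, so that it determines $F$. Each $Y_a$ annihilates $F$, so $Y_aY_b=0$.

For any skew-symmetric $\Delta_a$, the matrix $\sum[Y_a,\Delta_a]$ is symmetric and preserves $F$. It therefore lies in a space of dimension $528-136=392$. Consequently,
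$$\dim\mathcal Y\ge120+408+(3\cdot496-392)=1624.$$

For a point of $\mathcal Y$, put $y:=\sum Y_at_a$, $w:=\sum\Delta_at_a^*$, and
$$L:=\mathbb Ct_1+\mathbb Cy+\mathbb Cw+\operatorname{Mat}(32,\mathbb C)\,\tau .$$
Since $\widetilde y=-y$ and $\widetilde w=w$, this space is stable under the reversion. Every $S\in\mathbb Ct_1+\mathbb Cy$ satisfies $S^2=0$ and $[w,S]=0$. Hence $\psi(S+\mu w+E\tau)=-S^2+\mu[w,S]=0$, and $L$ consists of null elements.

Suppose that all these spaces lie in $\operatorname{cl}\mathrm Q^\Omega$. Then so do all the elements
$$T=g\,(1+S_2t_2)(1+S_3t_3)(t_1+y+w+E\tau),$$
where $g\in\mathrm O(32,\mathbb C)$, the matrices $S_2,S_3$ are symmetric, and $E$ is arbitrary.

We claim that $T$ determines all these parameters. Its coefficient at $t_1$ is $B=g(1+Y_1)$, and $B^{\mathsf T}B=1+2Y_1$. This determines $Y_1$ and $g$. The coefficients of $g^{-1}T$ at $t_3^*$ and $t_2^*$ are
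$$\Delta_3-S_2(1+Y_1)\qquad\text{and}\qquad\Delta_2+S_3(1+Y_1).$$
Their symmetric parts determine $S_2$ and $S_3$, because the operator $S\mapsto S+\frac12(SY_1+Y_1S)$ is unipotent. The last factor of $T$ is then determined as well.

So these elements form a set of dimension at least
$$496+2\cdot528+1624+1024=4200,$$
contrary to (5.2). ∎

### 5.2. The Lower Bound

Let $(\mathrm Q^+)^\circ$ denote the identity component of $\mathrm Q^+$.

**Theorem 5.3.** *Let $p\ge10$ and $r\ge\rho(p)$. Suppose that $H\subseteq\mathcal G_{p,0,r}$ satisfies*
$$(\mathrm Q^+)^\circ\subseteq\operatorname{cl}H\subseteq\operatorname{cl}\mathrm Q(\Lambda\oplus\mathbb C\Omega).$$
*Then $\delta(H)\ge2^{(p-11)/2}$. In particular, this holds for all the groups $\Gamma^{\overline k}$ and $\check\Gamma^{\overline k}$.*

*Proof.* Assume first that $r=\rho(p)$. Choose $s\in\{1,\dots,8\}$ with $s\equiv p\pmod 8$. By Lemma 2.1, $\mathcal G=\operatorname{Mat}(K,\mathcal R_s)$, where $K=2^{(p-s)/2}$ for $s\ge2$ and $K=2^{(p-11)/2}$ for $s=1$. In all cases $K\ge8$. We prove that $\delta(H)\ge K$.

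*Step 1: the conic.* Let $\zeta$ be a primitive $K$-th root of unity, and take $L$ from Lemma 5.2. For $S_0,S_1\in L\cap\mathcal R_s^{\overline2}$ and $W\in L\cap\mathcal R_s^{\overline0}$, put
$$\beta(z):=S_0+(z+z^{-1})S_1+(z-z^{-1})W,$$
$$T(z):=\operatorname{diag}\big(\beta(z),\beta(z\zeta),\dots,\beta(z\zeta^{K-1})\big).$$
Then $T(z)$ is null and $\widetilde{\beta(z)}=-\beta(z^{-1})$.

Let $x_j$ be the $\theta_1$-coefficient of $\beta(2\zeta^j)$. We impose two Zariski-open conditions on $(S_0,S_1,W)$:

(a) $\beta(2)\notin\operatorname{cl}\mathrm Q^\Omega$ in $\mathcal R_s$;

(b) the elements $\widetilde x_jx_j$, $0\le j<K$, have pairwise disjoint spectra.

Condition (a) can be met because $\beta(2)$ ranges over $L$. Condition (b) holds for $S_0=3\theta_1e_1$, $S_1=\theta_1e_1$, $W=0$. Indeed, the elements $\widetilde x_jx_j$ are then the squares of the numbers $3+2\zeta^j+\frac12\zeta^{-j}$, which are distinct and have positive real parts. Two nonempty Zariski-open subsets of a vector space intersect, so we may fix a triple satisfying both conditions.

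*Step 2: if $z^{2K}=1$, then $T(z)\in\operatorname{cl}(\mathrm Q^+)^\circ$.* Write $z^2=\zeta^{-l}$, so that $(z\zeta^j)^{-1}=z\zeta^{l-j}$. Let $P$ be the permutation matrix of the involution $j\mapsto l-j \pmod K$. Then $\widetilde P=P=P^{-1}$ and $\widetilde{T(z)}=-PT(z)P$.

The element $S:=PT(z)$ therefore satisfies $\widetilde S=-S$ and $S^2=-\psi(T(z))=0$. For $\varepsilon\neq0$, we obtain
$$T(z)+\varepsilon P=\varepsilon P\exp(S/\varepsilon)\in P\,(\mathrm Q^+)^\circ .$$

There is $J\in\mathcal R_s^{\overline2}$ with $J^2=-1$: take $e_1e_2$ if $s\ge2$, and a skew-symmetric orthogonal matrix if $s=1$. It commutes with $P$, so $P=\exp\big(\frac\pi2J(1-P)\big)\in(\mathrm Q^+)^\circ$. Now let $\varepsilon\to0$.

*Step 3: $T(2)\notin\operatorname{cl}\mathrm Q^\Omega$.* Suppose that $U_\nu\to T(2)$ with $U_\nu\in\mathrm Q^\Omega$. The $\theta_1$-coefficients $X_\nu$ of $U_\nu$ tend to $X=\operatorname{diag}(x_j)$.

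By (b), there is a contour that encloses the spectrum of $\widetilde x_0x_0$ and leaves the spectra of the other $\widetilde x_jx_j$ outside. For large $\nu$, define
$$E_\nu:=\frac1{2\pi i}\oint(\lambda-\widetilde X_\nu X_\nu)^{-1}d\lambda,\qquad F_\nu:=\frac1{2\pi i}\oint(\lambda-X_\nu\widetilde X_\nu)^{-1}d\lambda .$$
These are idempotents in $\mathcal G^{\overline0}$, and both tend to $E:=\operatorname{diag}(1,0,\dots,0)$. By (5.1), $U_\nu E_\nu=F_\nu U_\nu$.

Lemma 2.2 gives normalized elements $u_\nu,v_\nu\to1$ with $u_\nu E=E_\nu u_\nu$ and $v_\nu E=F_\nu v_\nu$. The elements $v_\nu^{-1}U_\nu u_\nu\in\mathrm Q^\Omega$ commute with $E$ and tend to $T(2)$. Their upper left entries thus lie in the group $\mathrm Q^\Omega$ of $\mathcal R_s$ and tend to $\beta(2)$. This contradicts (a).

*Step 4: $T(2)\notin\operatorname{cl}\mathrm Q(\Lambda\oplus\mathbb C\Omega)$.* Otherwise, we take even parts in Lemma 3.1 and use Step 3. This gives $e_1U_\nu\eta_\nu\to T(2)$, with $U_\nu\in\mathrm Q^\Omega$ and odd $\eta_\nu\in\Lambda\oplus\mathbb C\Omega$.

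Set $\theta_2=\dots=\theta_r=0$. Then $\eta_\nu$ takes the form $\theta_1(a_\nu+b_\nu\omega)$. The $\theta_1$-coefficient of $e_1U_\nu\eta_\nu$ becomes $-e_1A_\nu(a_\nu+b_\nu\omega)$, where $A_\nu$ is the part of $U_\nu$ free of all $\theta_a$ and has scalar norm.

In the limit, the reduction of $\widetilde XX$ lies in the two-dimensional algebra $\mathbb C\oplus\mathbb C\omega$. So $\widetilde XX$ has at most two eigenvalues, contrary to (b).

*Step 5: conclusion.* Steps 2 and 4 remain valid for $r>\rho(p)$, with the same curve in the subalgebra $\mathcal G_{p,0,\rho(p)}$. For Step 2, this is clear. For Step 4, apply the homomorphism that sends the additional generators to zero. It fixes $T(2)$ and maps $\mathrm Q(\Lambda\oplus\mathbb C\Omega)$ into the corresponding group of the subalgebra.

Let $f$ be a polynomial of degree $d<K$ that vanishes on $H$. Then $z^df(T(z))$ is a polynomial of degree at most $2d$, and it has $2K$ roots by Step 2. It vanishes identically, so $f(T(2))=0$. Since $T(2)\notin\operatorname{cl}H$, such polynomials do not define $\operatorname{cl}H$. ∎

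**Remark 5.4.** The theorem also applies to the eight groups of a real algebra $\mathcal G_{p,q,r}$, viewed inside its complexification. Each of them contains the exponential of the real space $\mathcal G^{\overline2}\oplus\Lambda^{\overline0}$, which is Zariski dense in $(\mathrm Q^+)^\circ$. Hence, for $p+q\ge10$ and $r\ge\rho(p+q)$, their ideals of real polynomial identities are not generated in degrees below $2^{(p+q-11)/2}$.

## 6. The Closures in the Case $r<\rho(p)$

Throughout this section, $r\le2$. Put $\mathcal C:=\mathcal G_{p,0,0}$, and let $\mathcal N$ be the even part of the ideal generated by the $\theta_a$. This is a nilpotent ideal of $\mathcal G^{(0)}$ with semisimple quotient $\mathcal C^{(0)}$. The set
$$\mathcal V:=\{T\in\mathcal G^{(0)}:\ \widetilde TT=T\widetilde T\in\mathbb C\}$$
is defined by equations of degree at most $2$. It is the union of $\mathrm Q^+$ and the set of null elements.

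### 6.1. The Group $\mathrm Q^+$

**Lemma 6.1.** *Let $T$ be null. There are normalized elements $u,v$, an idempotent $h\in\mathcal C^{\overline0}$, a null element $T_1\in h\mathcal Nh$, and elements $a,b\in(1-h)\mathcal G^{(0)}(1-h)$ such that*
$$uTv=a+T_1,\qquad\psi(a+cb)=c(1-h)\quad\text{for all }c\in\mathbb C .$$

*Proof.* By semisimplicity, there is an even $R$ with $TRT\equiv T\pmod{\mathcal N}$. The spectrum of $RT$ lies in $\{0,1\}$. Let $\phi(\lambda)$ equal $\lambda^{-1}$ near $1$ and $0$ near $0$. Then $T^-:=\phi(RT)R$ satisfies
$$T^-TT^-=T^-,\qquad T-TT^-T\in\mathcal N.\tag{6.1}$$
Since $T$ is null, the idempotents $f:=T^-T$ and $g:=TT^-$ satisfy
$$T\widetilde f=\widetilde gT=0,\qquad f\widetilde f=\widetilde gg=0 .$$

Replace $T^-$ by $(1-\frac12\widetilde f)\,T^-(1-\frac12\widetilde g)$. This preserves (6.1), and replaces $f$ and $g$ by $(1-\frac12\widetilde f)f$ and $g(1-\frac12\widetilde g)$. The new idempotents also satisfy $\widetilde ff=g\widetilde g=0$. For example, in terms of the old $f$,
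$$\widetilde f(1-\tfrac12f)(1-\tfrac12\widetilde f)f=\widetilde f(1-\tfrac12f-\tfrac12\widetilde f)f=0 .$$

Now $h_1:=1-f-\widetilde f$ and $h_2:=1-g-\widetilde g$ are idempotents in $\mathcal G^{\overline0}$. Put $a:=TT^-T$ and $b:=\widetilde{T^-}$, so that $a=gaf$ and $b=\widetilde gb\widetilde f$. The element $T_1:=T-a=Th_1=h_2T$ is null and lies in $h_2\mathcal Nh_1$.

Both $a$ and $b$ are null, and $\widetilde ba=f$, $a\widetilde b=g$. Hence
$$\psi(a+cb)=c(1-h_1),\qquad(a+b)(\widetilde a+\widetilde b)=1-h_2 .$$
Thus $1-h_1$ and $1-h_2$ are equivalent idempotents. By the Krull–Schmidt theorem, they are conjugate in $\mathcal G^{(0)}$.

Let $h$ be obtained from $h_1$ by setting all $\theta_a=0$. It is conjugate to $h_1$ by $hh_1+(1-h)(1-h_1)\in1+\mathcal N$. Lemma 2.2 gives normalized $u,v$ with $uh_2u^{-1}=h=v^{-1}h_1v$. Replace $a,b,T_1$ by $uav,\,ubv,\,uT_1v$. ∎

Call $T_1$ *approximable* if it is a limit of elements $U_\nu\in h\mathcal G^{(0)}h$ with $\psi(U_\nu)=c_\nu h$ and $0\ne c_\nu\to0$. In that case, the elements $a+c_\nu b+U_\nu\in\mathrm Q^+$ tend to $uTv$, so $T\in\operatorname{cl}\mathrm Q^+$.

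The approximable elements form a closed set. It is stable under multiplication by normalized elements of the algebra $h\mathcal Gh$, whose identity is $h$.

**Lemma 6.2.** *If $r<\rho(p)$, then $\operatorname{cl}\mathrm Q^+=\mathcal V$.*

*Proof.* We show that every null element $T_1\in h\mathcal Nh$ is approximable. If $r=0$ or $h=0$, then $T_1=0=\lim\varepsilon h$. Otherwise put $\mathcal D:=h\mathcal Ch$, and write $1$ for $h$.

*Step 1: the algebra $\mathcal D$ for $p\equiv s\pmod 8$, $s\in\{1,2,3\}$.* Write $\mathcal C=\operatorname{Mat}(K,\mathcal G_{s,0,0})$ by Lemma 2.1.

- If $s=1$, then $\mathcal C^{(0)}=\operatorname{Mat}(K,\mathbb C)$.
- If $s=2$, then $\mathcal C^{(0)}$ is a product of two copies of $\operatorname{Mat}(K,\mathbb C)$, which the reversion interchanges. So the two components of $h$ have equal rank.
- If $s=3$, then $\mathcal C^{(0)}=\operatorname{Mat}(2K,\mathbb C)$ with a symplectic involution. So $h$ has even rank.

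In each case, $h$ is conjugate in $\mathcal C^{(0)}$ to some $\operatorname{diag}(I_k,0)$. By Lemma 2.2, we may take $\mathcal D=\operatorname{Mat}(k,\mathcal G_{s,0,0})$.

Consider $Y=e_1\operatorname{diag}(1,\dots,k)\in\mathcal D^{\overline1}$. The maps $Z\mapsto YZ\pm ZY$ act on the $(j,l)$ entry by $x\mapsto je_1x\pm lxe_1$, which is bijective for $j\ne l$. An element of $\mathcal D^{\overline t}$ has arbitrary entries of the appropriate parity above the diagonal, and entries from $\mathcal G_{s,0,0}^{\overline t}$ on the diagonal. Checking the diagonal entries gives:

(i) the map $S\mapsto YS+SY$ sends $\mathcal D^{\overline2}$ onto $\mathcal D^{\overline3}$;

(ii) if $s\le2$, the map $V\mapsto YV+VY$ is injective on $\mathcal D^{\overline3}$, and $Z\mapsto[Y,Z]$ sends $\mathcal D^{\overline1}$ onto $\mathcal D^{\overline2}$.

Indeed, $\mathcal G_{s,0,0}^{\overline3}=0$ for $s\le2$, the anticommutator of $e_1$ and $e_2e_3$ is $2e_1e_2e_3$, and $[e_1,e_2]=2e_1e_2$.

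Consider the product map from $\{\text{normalized elements of }\mathcal D\}\times\mathcal D^{\overline1}$ to $\mathcal D^{(1)}$. Its differential at $(1,Y)$ is $(S,Z)\mapsto SY+Z$, and it is surjective by (i). Property (ii) is Zariski open in $Y$. Hence there is a dense Zariski-open set $\mathcal O\subseteq\mathcal D^{(1)}$ whose elements have the form $gY$, with $g$ normalized and $Y\in\mathcal D^{\overline1}$. For $s\le2$, we may require that $Y$ satisfy (ii).

*Step 2: $r=1$ and $p\equiv1,2,3,5\pmod 8$.* Here $T_1=\theta_1X$ with $X\in\mathcal D^{(1)}$. If $X=gY$ as above, then
$$T_1=\lim_{\varepsilon\to0}g(\varepsilon+\theta_1Y),\qquad\psi\big(g(\varepsilon+\theta_1Y)\big)=\varepsilon^2.\tag{6.2}$$
It suffices to know that such products are dense in $\mathcal D^{(1)}$. For $p\equiv1,2,3$, this is Step 1.

For $p\equiv5$, the element $\omega$ is central in $\mathcal C$, with $\widetilde\omega=\omega$ and $\omega^2=1$. So invertible elements $X$ are dense in $\mathcal D^{(1)}=\omega\mathcal D^{(0)}$. For these, take $Y:=\omega(\widetilde XX)^{1/2}$ and $g:=XY^{-1}$.

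*Step 3: $r=2$ and $p\equiv1,2\pmod 8$.* Write $T_1=\theta_1X_1+\theta_2X_2+\theta_1\theta_2D$, with $X_a\in\mathcal D^{(1)}$ and $D\in\mathcal D^{(0)}$. This element is null exactly when
$$\widetilde X_1X_2=\widetilde X_2X_1,\qquad X_1\widetilde X_2=X_2\widetilde X_1.\tag{6.3}$$

For $s=1$, write $X_a=e_1B_a$. Then (6.3) defines the first variety of Lemma 4.1.

For $s=2$, write $X_a=(e_1+ie_2)B_a^{\mathsf T}+(e_1-ie_2)C_a$. Then (6.3) becomes $B_1C_2=B_2C_1$ and $C_1B_2=C_2B_1$, which defines the second variety.

So the variety (6.3) is irreducible. It contains every pair $(X_1,0)$, and hence the pairs with $X_1\in\mathcal O$ are dense in it. It suffices to treat these pairs. After multiplying $T_1$ by a normalized element, we may assume that $X_1=Y\in\mathcal D^{\overline1}$ satisfies (ii).

Subtracting the equations (6.3) shows that $Y$ anticommutes with $X_2-\widetilde X_2\in\mathcal D^{\overline3}$. Therefore $\widetilde X_2=X_2$, and then $[Y,X_2]=0$. By (ii), we can choose $Z\in\mathcal D^{\overline1}$ with $[Y,Z]=\widetilde D-D$. Then
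$$\psi(\varepsilon+T_1+\varepsilon\theta_2Z)=\varepsilon^2+\varepsilon\,\theta_1\theta_2\big(D-\widetilde D+[Y,Z]\big)=\varepsilon^2 .$$
Hence $T_1$ is approximable. ∎

### 6.2. The Groups $\mathrm Q^\pm$ and $\check\Gamma^{\overline1}$

Let $\Lambda^1$ be the span of the $\theta_a$. Since $r\le2$, it is the whole odd part of $\Lambda$. By Lemma 3.1,
$$\operatorname{cl}\mathrm Q(\Lambda)=\mathcal X\cup e_1\mathcal X,\qquad\mathcal X:=\operatorname{cl}\big((1+\Lambda^1)\,\mathrm Q^+\big).$$
Write $T_{(0)}$ and $T_{(1)}$ for the even and odd parts of $T$. Below, $\partial$ ranges over the span of the odd derivations $\partial/\partial\theta_a$.

**Lemma 6.3.** *Let $r\in\{1,2\}$. Then $T\in\mathcal X$ if and only if both of the following conditions hold:*

1. *$T_{(0)}+\partial T_{(1)}\in\operatorname{cl}\mathrm Q^+$ for every $\partial$.*
2. *There is a nonzero $\eta\in\Lambda^1$ such that $\eta T_{(1)}=0$ and the elements $\eta T_{(0)}$, $T_{(1)}$ are linearly dependent.*

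*Condition 2 is expressed by equations of degree at most $4$.*

*Proof.* Condition 2 asks for a nonzero solution of a linear system in $r$ unknowns whose coefficients have degree at most $2$ in $T$. It is therefore the vanishing of $r\times r$ minors. In particular, both conditions are closed.

Let $T=(1+\eta)U$ with $U\in\mathrm Q^+$. Condition 2 is clear. For $\alpha:=\partial\eta\ne-1$, we have
$$T_{(0)}+\partial T_{(1)}=(1+\alpha)\,\sigma(U),\qquad\sigma:=\mathrm{id}-(1+\alpha)^{-1}\eta\,\partial .$$
The map $\eta\partial$ is a derivation, and the product of any two of its values is zero. So $\sigma$ is an algebra endomorphism. It maps vectors to vectors and hence commutes with both involutions. Thus $\sigma(U)\in\mathrm Q^+$. The case $\alpha=-1$ follows by continuity.

Conversely, suppose that both conditions hold. Taking $\partial=0$ gives $T_{(0)}\in\operatorname{cl}\mathrm Q^+$. If $\eta T_{(0)}\ne0$, then $T=(1+\lambda\eta)T_{(0)}$ for some scalar $\lambda$, so $T\in\mathcal X$.

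If $\eta T_{(0)}=0$, choose a basis of $\Lambda^1$ with $\eta=\theta_1$. Then $T_{(1)}=\theta_1A$, where $A=\partial T_{(1)}/\partial\theta_1$. By condition 1,
$$T+\varepsilon A=(1+\varepsilon^{-1}\theta_1)(T_{(0)}+\varepsilon A)\in\mathcal X .$$
Let $\varepsilon\to0$. ∎

**Theorem 6.4.** *If $p\ge5$ and $r<\rho(p)$, then $\delta(\mathrm Q^\pm)\le2$ and $\delta(\check\Gamma^{\overline1})\le8$.*

*Proof.* By Lemma 6.2, $\operatorname{cl}\mathrm Q^\pm=\mathcal V\cup e_1\mathcal V$. This set is defined by $\widetilde TT=T\widetilde T\in\mathbb C$, together with the vanishing of every product of an even coordinate and an odd coordinate.

If $r=0$, then $\check\Gamma^{\overline1}=\mathrm Q^\pm$. Otherwise, Lemmas 6.2 and 6.3 give equations of degree at most $4$ for $\mathcal X$, and hence for $e_1\mathcal X$. Their pairwise products define the union. ∎

## 7. An Example: The Exact Degree in $\mathcal G_{8k,0,1}$

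**Theorem 7.1.** *If $p$ is a positive multiple of $8$ and $r=1$, then*
$$\delta(\mathrm Q^\pm)=\delta(\check\Gamma^{\overline1})=2^{p/2}.$$

*Proof.* Put $N:=2^{p/2-1}$, so that $\mathcal C=\operatorname{Mat}(2N,\mathbb C)$. The elements of $\mathcal C$ fixed by the reversion form a space of dimension $2^{p-1}+2^{p/2-1}=N(2N+1)$. So the reversion is an orthogonal involution. Moreover, $\widetilde\omega=\omega$, $\omega^2=1$, and $\omega$ anticommutes with $e_1$. We may therefore assume that the reversion is transposition and that $\omega=\operatorname{diag}(I_N,-I_N)$. Even elements are then block diagonal, and odd elements are block off-diagonal.

For even $T=T'+\theta_1X$, define the polynomials
$$\varphi_j(T):=\operatorname{tr}\big(\omega(\widetilde XX)^j\big),\qquad\deg\varphi_j=2j,\quad j\geq 1 .$$
They vanish on $\mathrm Q^+$, because there $\widetilde XX=cY^2$ by Lemma 5.1, and $Y$ anticommutes with $\omega$. Each $\varphi_j$ is the difference of the traces of the $j$-th powers of two $N\times N$ matrices. So the vanishing of $\varphi_1,\dots,\varphi_N$ implies that of all $\varphi_j$.

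*Step 1: if $X\in h\mathcal C^{(1)}h$ and all $\varphi_j(\theta_1X)$ vanish, then $\theta_1X$ is approximable.* Here $h\in\mathcal C^{\overline0}$ is any idempotent. Choose orthonormal bases of the images of its two blocks. Then
$$X=\begin{pmatrix}0&B\\C^{\mathsf T}&0\end{pmatrix},$$
where $B$ and $C$ have size $k\times l$. Interchanging the blocks if necessary, we assume $k\ge l$. The case $l=0$ is trivial. The hypothesis says that $\pi(B)=\pi(C)$, where $\pi(B)\in\mathbb C^l$ lists the coefficients of the characteristic polynomial of $B^{\mathsf T}B$.

Consider the map $x\mapsto\pi(B+\operatorname{diag}(x_1,\dots,x_l))$ from $\mathbb C^l$ to itself. Up to sign, its leading forms are the elementary symmetric functions of $x_1^2,\dots,x_l^2$. Their only common zero is $0$, so the map is finite and therefore open. The same holds for $C$.

After arbitrarily small perturbations, we may thus assume that $B^{\mathsf T}B$ and $C^{\mathsf T}C$ have the same eigenvalues, all distinct and nonzero. These symmetric matrices are then orthogonally conjugate. By Witt's theorem, $C=UBV$ for some complex orthogonal $U,V$. Hence
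$$X=\begin{pmatrix}U^{\mathsf T}&0\\0&V^{\mathsf T}\end{pmatrix}\begin{pmatrix}0&UB\\(UB)^{\mathsf T}&0\end{pmatrix},$$
and (6.2) applies.

*Step 2: $\delta(\mathrm Q^+)\le2N$.* Let $\mathcal W\subseteq\mathcal V$ be the common zero set of all polynomials of degree at most $2N$ that vanish on $\mathrm Q^+$. It is stable under multiplication by $\mathrm Q^+$ on either side, and all $\varphi_j$ vanish on it.

Let $T\in\mathcal W$ be null. By Lemma 6.1, we may assume that $T=a+T_1$. Since $a+c^2b+ch\in\mathrm Q^+$ for $c\ne0$, we have $a\in\operatorname{cl}\mathrm Q^+$, and so $\varphi_j(a)=0$. The elements $a$ and $T_1$ lie in complementary diagonal blocks, so $\varphi_j(T_1)=\varphi_j(T)-\varphi_j(a)=0$. By Step 1, $T_1$ is approximable. Hence $\mathcal W=\operatorname{cl}\mathrm Q^+$.

*Step 3: the upper bounds.* An element $T$ lies in $\operatorname{cl}\mathrm Q^\pm$ exactly when it is even or odd and
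$$T_{(0)}\in\operatorname{cl}\mathrm Q^+,\qquad e_1T_{(1)}\in\operatorname{cl}\mathrm Q^+ .$$
This gives $\delta(\mathrm Q^\pm)\le2N$.

For $\check\Gamma^{\overline1}$, write $T=A+A'+\theta_1(X+X')$, with $A,X'\in\mathcal C^{(0)}$ and $A',X\in\mathcal C^{(1)}$. Lemma 6.3 says that $T\in\mathcal X$ exactly when

- $A'=0$;
- $A$ and $X'$ are linearly dependent;
- $A+\lambda X'+\theta_1X\in\operatorname{cl}\mathrm Q^+$ for all $\lambda\in\mathbb C$.

The third condition also holds on $e_1\mathcal X$. Indeed, let $T=e_1(1+\mu\theta_1)g(1+\theta_1Y)$, where $g\in\mathcal C^{(0)}$ has nonzero scalar norm and $Y\in\mathcal C^{\overline1}$. Then $A=0$, $X=-\mu e_1g$ and $X'=-e_1gY$. So the condition holds there *for $\lambda=0$*, which is the only value we use on $e_1\mathcal X$: since $\widetilde XX$ is a scalar and $\operatorname{tr}\omega=0$, Step 1 applies. In particular, the polynomials $\varphi_j(T_{(0)})$ vanish on all of $\check\Gamma^{\overline1}$.

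To obtain equations for the union, we first make Step 2 explicit. We claim that
$$\operatorname{cl}\mathrm Q^+=\{T\in\mathcal V:\ \varphi_1(T)=\dots=\varphi_N(T)=0\}.\tag{7.1}$$
By the argument of Step 2, it suffices to show that each $\varphi_j$ is unchanged when a null element $T=A+\theta_1X$ is multiplied by a normalized element. Such an element has the form $g(1+\theta_1Y)$, with $g\in\mathcal C^{(0)}$ normalized and $Y\in\mathcal C^{\overline1}$. Invariance under $g$ on either side is clear. Since $\varphi_j(\widetilde T)=-\varphi_j(T)$, it remains to consider right multiplication by $1+t\theta_1Y$, which replaces $X$ by $X+tAY$.

Nullity gives $\widetilde AA=A\widetilde A=0$, $\widetilde XA=\widetilde AX$ and $X\widetilde A=A\widetilde X$. Put $M:=\widetilde XX$ and $R:=\widetilde XA=\widetilde AX$. Then
$$MR=\widetilde XX\widetilde AX=\widetilde XA\widetilde XX=RM,\qquad R^2=\widetilde XA\widetilde AX=0 .$$
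The new value of $M$ is $M+t(RY+YR)$. The derivative of $\varphi_j$ at $t=0$ is therefore
$$j\operatorname{tr}\big(\omega M^{j-1}(RY+YR)\big)=0,$$
because $R$ commutes with $M$ and anticommutes with $\omega$. This holds at every null element, so $\varphi_j$ is constant in $t$. This proves (7.1).

Now let $\mathcal X'$ be defined by the conditions of Lemma 6.3 with $\mathcal V$ in place of $\operatorname{cl}\mathrm Q^+$. The element $\partial T_{(1)}$ does not involve $\theta_1$, so it does not affect $\varphi_j$. By (7.1),
$$\operatorname{cl}\check\Gamma^{\overline1}=\{T\in\mathcal X'\cup e_1\mathcal X':\ \varphi_j(T_{(0)})=\varphi_j(e_1T_{(1)})=0,\ 1\le j\le N\}.$$
The union is defined in degree at most $8\le2N$. Hence $\delta(\check\Gamma^{\overline1})\le2N$.

*Step 4: the lower bounds.* Let $\Sigma$ be a diagonal $N\times N$ matrix such that the entries of $\Sigma^2$ are all the $N$-th roots of unity. On the line
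$$T(z)=\theta_1\begin{pmatrix}0&z\Sigma\\\Sigma&0\end{pmatrix},\tag{7.2}$$
we have $\varphi_j=0$ for $j<N$ and $\varphi_N=N(1-z^{2N})$. So this line meets each of the two closures in exactly $2N$ points. A polynomial of degree less than $2N$ that vanishes on either closure must vanish on the whole line. Hence both groups have $\delta\ge2N=2^{p/2}$. ∎

**Example.** In $\mathcal G_{8,0,1}$, the element $T(0)$ of (7.2) satisfies every polynomial identity of degree at most $15$ that holds on the generalized Lipschitz group. Nevertheless, it is not a limit of elements of that group. In $\mathcal G_{16,0,1}$, the same is true with $255$ in place of $15$. In $\mathcal G_{17,0,1}$, identities of degree at most $8$ already define the closure.

## 8. Conclusions

We have determined when the quadratic description of the generalized Lipschitz group in [1] extends to a description of its closure in bounded degree. The table collects the results for the complex algebras $\mathcal G_{p,0,r}$ with $p\ge10$.

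| Signature | $\delta(\mathrm Q^\pm)$ | $\delta(\check\Gamma^{\overline1})$ |
|---|---|---|
| $r<\rho(p)$ | $\le2$ | $\le8$ |
| $r\ge\rho(p)$ | $\ge2^{(p-11)/2}$ | $\ge2^{(p-11)/2}$ |
| $r=1$, $p\equiv0\pmod 8$ | $2^{p/2}$ | $2^{p/2}$ |

The lower bound holds for all eight groups of [1]. The upper bounds are proved over $\mathbb C$, and only for the four groups whose defining subalgebra in Section 3 does not contain $\Omega$. We do not know whether $\delta$ is $O(2^{p/2})$ for every fixed $r$, or how it grows with $r$ for fixed $p$.
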